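# Affinity Clustering: Balanced at Every Level on Random Points in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Affinity clustering is the hierarchical clustering defined by the rounds of Borůvka's minimum spanning tree algorithm. Single linkage uses the same tree, and one of the main reasons to prefer affinity is that its clusters are observed to have similar sizes. This property fails in the worst case, and on random inputs the known theory covers only the first round.

We prove balance for the whole hierarchy on a Poisson sample with $n$ expected points in a two-dimensional torus. With probability $1-\delta$, simultaneously for all $k$, each of the $k$ affinity clusters has $n/k$ points up to a factor $\mathrm{polylog}(k/\delta)$. The factor does not depend on $n$. We also show that Borůvka's algorithm takes $\Theta(\log n)$ rounds on this input. In every dimension, we obtain stretched-exponential tails for the clusters of each fixed round.

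The proof identifies the rounds of the algorithm with the Horton–Strahler orders of the single-linkage dendrogram. It then shows that the diameter of a continuum percolation cluster determines its order up to a tight additive error.

## 1 Introduction

Bateni *et al.* [3] introduced affinity clustering as a hierarchical method for very large data sets. In each round, every cluster merges along its cheapest outgoing edge. The first property of the method that they discuss is balance. Their experiments show far more even cluster sizes than those of linkage methods, and later applications rely on the same observation [5].

The theory behind this observation is thin. Every cluster has at least $2^r$ points after $r$ rounds, but a single round can create a cluster of linear size. For Poisson inputs, Bateni *et al.* invoke the theorem that the nearest neighbor graph has finite components [10]. They point out that the argument ends after one round, because the contracted clusters are no longer Poisson. A user who asks for ten clusters is interested in the last rounds, when the clusters are macroscopic and depend on the entire history of the algorithm.

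In this work we resolve the question in the plane. Our contribution has four parts.

First, we describe all rounds at once. On any weighted graph, the round in which an edge is selected can be read from the Horton–Strahler orders of the single-linkage dendrogram (Theorem 1). We therefore never need the law of the contracted graph.

Second, and this is our main result, we prove that affinity clustering of planar Poisson points is balanced for every number $k$ of clusters (Theorem 2). For fixed $k$, the ratio of the largest to the smallest cluster stays bounded in probability as $n\to\infty$. In comparison, single linkage with $k=2$ splits off a single point with probability tending to one [24].

Third, we show that each round has a characteristic length, and that consecutive lengths differ by a bounded factor (Theorem 3). It follows that the worst-case bound of $O(\log n)$ rounds is attained on typical inputs (Corollary 4).

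Finally, in every dimension we extend the first-round guarantee to each fixed round (Theorem 5).

The two-sided bounds use planarity, and we do not prove them for $d\ge3$. We treat the MST-based algorithm under uniform density, and we do not optimize the power of the logarithm.

## 2 Related Work

Two lines of research are close to ours. The first concerns nearest neighbor clustering of random points. Häggström and Meester [10] proved that first-round clusters are finite, and Kozakova, Meester and Nanda [16] estimated their size. The underlying idea is the absence of long descending chains [7], which we use at macroscopic scales. Khaniha and Baccelli [13] proved finiteness at every level for a different algorithm, in which a cluster is represented by two of its points. Hajiaghayi and Knittel [11] enforce balance by replacing Borůvka's step with a matching. We know of no earlier balance guarantee for the later rounds of affinity clustering itself.

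The second line is percolation theory. Horton–Strahler orders of percolation clusters were studied numerically in [26]; see [15] for a survey. Theorem 1 is elementary and is close to the waterfall hierarchies of image segmentation [21]. Aizenman, Burchard, Newman and Wilson [1] bounded the number of long branches of planar minimum spanning trees, and Lemma 6(c) is a variant of their estimate. Lemma 10 uses the classical exploration of lowest crossings, which Alexander [2] adapted to discs. Lemma 11 follows Kesten's near-critical method [12, 22]. For discs, that method has been carried out at criticality [4] and sketched near criticality [19], so we prove the statement we need.

## 3 Minimum Spanning Tree-Based Clusterings

Consider a connected graph with distinct edge weights.

**Borůvka's algorithm and affinity clustering:** Starting from singletons, each round adds the lightest edge leaving each cluster. To get exactly $k$ clusters, one stops at the first round with at most $k$ clusters and removes the heaviest edges of that round as needed [3]. The result is coarser than every round with at least $k$ clusters, and finer than every round with at most $k$.

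**Kruskal's algorithm and islands:** Let $G_t$ consist of the edges of weight at most $t$. We think of $t$ as time. We call a component of some $G_t$ an *island*, and reserve the word *cluster* for affinity. Any two islands are nested or disjoint, and together they form the binary single-linkage dendrogram. An island $I$ is born at the time $b(I)$ when its two children merge. It dies at the weight $d(I)$ of its *exit edge*, the lightest edge leaving it. Singletons have $b=0$, and the root has $d=\infty$.

**Definition 1** (Horton–Strahler order). *A singleton has order 0. An island whose children have orders $i$ and $j$ has order $\max(i,j)$ if $i\ne j$, and order $i+1$ if $i=j$.*

Thus an island has order greater than $r$ exactly when it contains two disjoint islands of order at least $r$.

**Definition 2.** *Let $\mathcal U$ be a nonempty family of islands that is closed under taking parents. A* seed *is a minimal member of $\mathcal U$. A* cut *is an MST edge that merges two members. A* basin *is a component of the MST with the cuts removed. When $\mathcal U$ consists of the islands of order at least $r$, we speak of order-$r$ seeds, cuts and basins.*

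**Theorem 1.** *(a) Each basin contains exactly one seed. If $x\in I\in\mathcal U$, then $I$ contains the seed of the basin of $x$.*

*(b) The clusters after $r$ rounds are the order-$r$ basins. In particular, the number of rounds is the order of the root.*

All proofs are in the appendix.

## 4 Guaranteed Properties of Affinity Clustering

Let $P$ be a Poisson process of intensity one on a flat square torus of side $L$ and area $n=L^2\ge1$. Edge weights are distances. We write $\Lambda_s(z)=z+[-s,s]^2$ and $\Lambda_s=\Lambda_s(0)$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Theorem 2.** *Let $0<\delta<1/2$. With probability at least $1-\delta$, for every $1\le k\le|P|$, every cluster $X$ of the affinity clustering into $k$ clusters satisfies*
$$\frac{n}{k}\,\log^{-C}\!\Big(\frac{2k}{\delta}\Big)\le |X|\le\frac nk\,\log^{C}\!\Big(\frac{2k}{\delta}\Big).$$

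For integer $n$ we have $\Pr(|P|=n)\ge c/\sqrt n$. So the theorem also holds for exactly $n$ uniform points, with $\log(2n/\delta)$ in place of $\log(2k/\delta)$.

Theorem 2 follows from a local statement whose constants do not depend on the round.

**Theorem 3.** *There are lengths $\ell_r$, independent of $n$, with $\ell_r\le\ell_{r+1}\le C\ell_r$ and $\ell_r\ge c2^{r/2}$, that have the following property. Let $\ell_r\le L/C$ and $K\ge1$. With probability at least $1-C\exp(-K^c)$, every cluster after round $r$ that meets $\Lambda_{\ell_r}$ has diameter at most $K\ell_r$ and has between $\ell_r^2/K$ and $K\ell_r^2$ points.*

**Corollary 4.** *For $\ell_r\le L/C$, the expected number of clusters after round $r$ is $\Theta(n/\ell_r^2)$. With probability tending to one, the algorithm takes $\Theta(\log n)$ rounds.*

Part of the argument works in any dimension.

**Theorem 5.** *For every $d$ and $r$ there are $c',C'>0$ such that, on a $d$-dimensional torus of any size, the probability that some cluster after round $r$ meets a given unit cube and has diameter above $K$ is at most $C'\exp(-K^{c'})$.*

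## 5 Analysis for Poisson Inputs

We show that islands much larger than $\ell_r$ have order at least $r$, and that islands much smaller than $\ell_r$ do not.

### 5.1 Percolation Estimates

**Conventions.** Scales and their ratios are powers of two. Scales are at most $L/C$, so local events have the same probability as in the plane. The *intensity* of a family of objects is their expected number per unit area.

**Percolation model.** At time $t$, the *occupied* set is the union of the closed discs of radius $t/2$ around $P$. Its complement is *vacant*. Occupied components correspond to components of $G_t$. An *arm* is a curve of one of these two colors.

We use the Harris inequality and the Mecke formula [18], and the BK inequality for increasing events [20]. We also use the RSW theorem [14, Theorem 1 and Comment 1]. It states that for each $\rho\ge1$ there is an increasing homeomorphism $\psi_\rho$ of $[0,1]$ such that, for either color and all $t$ and $u$, a $\rho u\times u$ rectangle that is crossed widthwise with probability $p$ is crossed lengthwise with probability at least $\psi_\rho(p)$.

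Fix a small $\delta_0$, a time $t_{\max}$ at which vacant crossing probabilities tend to zero with the scale, and a large $s_0\ge10^4t_{\max}$. Let $t^-(s)$ be the largest $t$ such that, for some scale $u\in[s_0,s]$, an occupied widthwise crossing of a $3u\times u$ rectangle has probability at most $\delta_0$. Let $t^+(s)$ be the smallest $t$ with the same property for vacant crossings. Then $t^-$ is nondecreasing, $t^+$ is nonincreasing, and both lie in $[c,t_{\max}]$. The *window* at scale $s$ is $W(s)=[t^-(s),t^+(s)]$.

RSW, the Peierls argument and BK give, respectively, the following standard facts.

- **(P1)** For $t\ge t^-(s)$, occupied crossings and circuits of any fixed shape, at scales between $s_0$ and $s$, have probability bounded below. The same holds for vacant ones when $t\le t^+(s)$. Hence for $t\in W(s)$ and $s_0\le a\le b\le s$, an arm from $\Lambda_a$ to $\partial\Lambda_b$ has probability at most $C(a/b)^c$.
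- **(P2)** For $t\le t^-(s)$ and $K\ge1$, an occupied curve of diameter $Ks$ meets $\Lambda_s$ with probability at most $Ce^{-cK}$. The same holds for vacant curves when $t\ge t^+(s)$.
- **(P3)** For $t\le t^+(s)$ and $s_0\le u\le s$, the maximum number of vertex-disjoint paths of $G_t$ from $\Lambda_u$ to the outside of $\Lambda_{2u}$ has a uniform exponential tail.

**Definition 3.** *An island $I$ is $\ell$-large if $\operatorname{diam}I+d(I)\ge\ell$, and $\ell$-small otherwise. The $\ell$-large islands define the scale-$\ell$ seeds, cuts and basins.*

The small islands containing $x$, and their exit edges, are determined by the points within distance $\ell$ of $x$. A scale-$\ell$ seed is a singleton or a union of two small islands. So it has diameter below $2\ell$, and it is determined by the points within $2\ell$ of any of its vertices.

**Lemma 6.** *Let $\ell\ge s_0$.*

*(a) If an MST edge meets the disc of radius $t/2$ around a point of a component $S$ of $G_t$, then it has an endpoint in $S$.*

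*(b) Let $1\le m\le\ell/s_0$. With probability at least $1-Ce^{-cm}$ there is a* net *at time $t^+(\ell/m)$, that is, a connected occupied subset of $\Lambda_{30\ell}$ that meets every curve of diameter $\ell/100$ in $\Lambda_{20\ell}$.*

*(c) The maximum number of vertex-disjoint subtrees of the MST that have diameter at least $\ell/2$ and a vertex in $\Lambda_\ell$ has second moment at most $C$. The same holds for the MST of $P\cap\Lambda_{40\ell}$, and for the maximum number of disjoint $\ell$-large islands meeting $\Lambda_\ell$.*

### 5.2 Large Islands Have High Order

The *flow line* of $x$ at scale $\ell$ is the MST path from $x$ to the seed of its scale-$\ell$ basin.

**Lemma 7.** *For $\ell\ge s_0$, the probability that some flow line starting in $\Lambda_\ell$ reaches distance $K\ell$ from its start is at most $Ce^{-K}$.*

Fix a small constant $q_0$ and a large scale $\ell_0$. Both are chosen in the proof of the next lemma.

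**Definition 4.** *Consider a translation-invariant property of scale-$\ell$ seeds that is determined by the points within distance $\ell$ of the seed. It is* typical at scale $\ell$ *if, with probability at least $1-q_0$, all scale-$\ell$ seeds meeting $\Lambda_\ell$ have it.*

**Lemma 8.** *Suppose that a property is typical at a scale $\ell\ge\ell_0$. With probability at least $1-Ce^{-cK}$, every $K\ell$-large island meeting $\Lambda_{K\ell}$ contains two scale-$\ell$ seeds that have the property and are at least $10\ell$ apart.*

We define $\ell_r$ as the least scale $\ell\ge\ell_0$ at which having order at least $r$ is typical. Two disjoint islands of order at least $r$ force order at least $r+1$. So Lemma 8 gives a constant $K_0\ge2$ with
$$\ell_r\le\ell_{r+1}\le K_0\ell_r.\tag{1}$$

### 5.3 Small Islands Have Low Order

This direction is harder. Small islands of high order could be too sparse for large islands to meet them. They could also be born too late to be absorbed. Either possibility would produce many undersized clusters, and three lemmas rule them out.

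Let $a_r(s,t)$ be $s^2$ times the intensity of the order-$r$ seeds that have diameter below $s$ and are born by time $t\le\infty$.

**Lemma 9.** *We have $a_{r+1}(s,t)\le a_r(s,t)/2$ and $a_{r+7}(s,t)\le\pi\,a_r(s,t)^2$.*

The second lemma says that large islands absorb any local pattern that is common early enough. The pattern need not be monotone.

**Lemma 10.** *For every $c_1>0$ there is $K$ with the following property. Let $s_0\le u\le s$ and $t_0=t^-(s)$. Mark points of $P$ by a translation-invariant rule that looks only to distance $2u$. Suppose that, with probability at least $c_1$, some marked point of $\Lambda_u$ is joined in $G_{t_0}$ to a point at least $30u$ away from it. Then being born after $t_0$ and containing a marked point is typical at scale $Ks$.*

The third says that little happens at a small scale during the window of a much larger one.

**Lemma 11.** *For every $\epsilon>0$ there is $K$ with the following property. If $a\ge K$ and $\ell\ge Ka$, then the merges during $W(\ell)$ between two islands of diameter at least $a$ have intensity at most $\epsilon a^{-2}$.*

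Together they give the converse of Section 5.2.

**Lemma 12.** *If $\ell_r/K\ge\ell_0$ and $K\ge2$, then $a_r(\ell_r/K,\infty)\le C\exp(-K^c)$.*

To pass from diameter to size, we apply Lemma 10 once more. It shows that a seed of large diameter contains a circuit, and the points inside this circuit belong to its cluster.

# A Appendix

The proofs for Section 4 come last, since they use Section 5.

## A.1 Section 3

*Proof of Theorem 1.* (a) Run Kruskal's algorithm and omit the cuts. We claim that every island outside $\mathcal U$ is connected by the retained edges, and that every island in $\mathcal U$ splits into connected pieces with one seed each. A merge of two non-members gives a connected island, which is a non-member or a seed. A merge of a member and a non-member attaches the latter to one piece. A merge of two members changes no piece. This proves the claim. Applying it to the root and to $I$ gives (a).

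(b) Define the *rank* of an MST edge as the smaller order of the two islands it merges. The order-$r$ cuts are the edges of rank at least $r$. The statement holds for $r=0$. Suppose it holds for $r$, with at least two basins. We show that round $r+1$ selects exactly the edges of rank $r$.

Let $B$ be a basin with seed $S$, and let $I$ be the largest island of order $r$ containing $S$. No cut lies inside $I$, so $I\subseteq B$. By maximality, the exit edge $e$ of $I$ is a cut of rank $r$. By (a), a lighter cut with an endpoint in $B$ would be the exit edge of an island that contains $S$ and dies before $I$. It would then lie inside $I$, which is impossible. The lightest edge leaving any set is an MST edge, so $B$ selects $e$. Conversely, every edge of rank $r$ is the exit edge of such an $I$. $\square$

## A.2 Section 5.1

The open disc that has an MST edge as a diameter contains no point of $P$. So if $\Lambda_{2\ell}$ contains no empty disc of radius $\ell/20$, all MST edges meeting $\Lambda_\ell$ are shorter than $\ell/10$. We call the absence of such a disc the *short-edge event*. It fails with probability at most $Ce^{-c\ell^2}$.

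*Proof of Lemma 6.* (a) Suppose that $xy$ meets the disc around $a\in S$ and that $x,y\notin S$. Then $|xa|,|ya|>t$, so a point of $xy$ in this disc is more than $t/2$ from both ends. The triangle inequality gives $|xa|,|ya|<|xy|$, and hence $xy$ is not an MST edge.

(b) Take a grid of mesh $a=\ell/1000$. By (P2) and duality, all $2a\times a$ and $a\times2a$ grid rectangles in $\Lambda_{30\ell}$ have occupied lengthwise crossings, except with probability $Ce^{-cm}$. The union of these crossings is a net.

(c) Let $N$ be the number of subtrees. We may assume that $\ell/s_0$ is large. Suppose there is a net at time $t=t^+(\ell/m)$, with $m\ge64$, and let $S$ be the corresponding component of $G_t$. MST edges meeting $\Lambda_{10\ell}$ are shorter than $\ell/50$, since a longer one would contain a vacant segment of length $\ell/100$.

In each subtree, follow a path from $\Lambda_\ell$ until it first reaches distance $\ell/4$ from its start. By (a), it has a vertex of $S$ within $3\ell/100$ of each end. An MST path between two vertices of $S$ lies in $G_t$. We thus get $N$ disjoint paths of $G_t$ in $\Lambda_{2\ell}$, each of diameter at least $\ell/6$.

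Cover $\Lambda_{2\ell}$ by $Cm^2$ boxes of scale $\ell/m$. By (P3), on the net event $N\le N_m$ for a variable with $\|N_m\|_4\le Cm^2$. Split according to the least $m\ge64$ for which a net exists, and use $N\le|P\cap\Lambda_\ell|$ if there is none. Cauchy–Schwarz and (b) give
$$\mathbb E N^2\le\sum_m Cm^4e^{-cm}+C\ell^4e^{-c\ell}\le C.$$
The same proof applies to the MST of $P\cap\Lambda_{40\ell}$. Finally, a large island of diameter below $\ell/2$ is more than $\ell/2$ from all other points. So at most $C$ disjoint ones meet $\Lambda_\ell$. $\square$

## A.3 Section 5.2

*Proof of Lemma 7.* Put $\tau(x)=0$ if $x$ lies in a seed. Otherwise let $I$ be the largest small island containing $x$, and put $\tau(x)=d(I)$. The sibling of $I$ is large, since otherwise their parent would be a seed. So the flow line of $x$ runs through $I$ and leaves by its exit edge. It arrives in a seed, or in a maximal small island that died earlier. Hence its steps are shorter than $\ell$ and locally determined, and $\tau$ strictly decreases at each change of island.

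Let $X(z)$ be the set of vertices at which flow lines starting in $\Lambda_\ell(z)$ first leave $\Lambda_{3\ell}(z)$. Flow lines coalesce when they meet, so distinct vertices of $X(z)$ come from disjoint paths. Lemma 6(c) gives $\mathbb E|X(z)|\le C$. The set $X(z)$ and its $\tau$-values depend only on $P\cap\Lambda_{6\ell}(z)$.

Suppose that a flow line from $x_1\in\Lambda_\ell$ reaches distance $K\ell$. Let $x_{i+1}$ be the vertex that follows its last visit to the ball $B(x_i,30\ell)$. This defines $x_1,\dots,x_{j+1}$ with $j=\lfloor K/31\rfloor-1$. Round $x_i$ to a point $z_i$ of a grid of mesh about $\ell$. The boxes $\Lambda_{6\ell}(z_i)$ are disjoint, and there are at most $C^j$ possible sequences $z_1,\dots,z_j$.

Between $x_i$ and $x_{i+1}$ the line visits some $y_i\in X(z_i)$, and $\tau(y_1)>\dots>\tau(y_j)$. For a fixed sequence, the collections of $\tau$-values of the sets $X(z_i)$ are independent and identically distributed. By symmetry, the expected number of decreasing tuples is at most $(\mathbb E|X(0)|)^j/j!$. The required probability is therefore at most
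$$(C\,\mathbb E|X(0)|)^j/j!\le Ce^{-K}.\qquad\square\tag{2}$$

*Proof of Lemma 8.* Let $K_1$ be a large constant. Call a grid point $z$ *good* if two conditions hold:

- the short-edge event holds for $\Lambda_\ell(z)$;
- every flow line starting in $\Lambda_{2\ell}(z)$ stays within $K_1\ell$ of its start and ends at a seed with the property.

Goodness depends only on $P\cap\Lambda_{2K_1\ell}(z)$. It fails with probability at most
$$p=Ce^{-c\ell^2}+Ce^{-K_1}+CK_1^2q_0.$$

Let $I$ be a $K\ell$-large island meeting $\Lambda_{K\ell}$. Its tree, together with its exit edge, contains a curve of diameter at least $K\ell/4$ that starts in $\Lambda_{K\ell}$. (If $I=P$, use any segment of that length.) As in the previous proof, last exits give grid points $z_1,\dots,z_j$ with $j=\lfloor cK/K_1\rfloor$ such that the curve meets every $\Lambda_\ell(z_i)$. These points are pairwise at least $10K_1\ell$ apart, and consecutive ones are at most $12K_1\ell$ apart.

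If $z_i$ is good, then $I$ has a vertex in $\Lambda_{2\ell}(z_i)$. By Theorem 1(a), it contains the seed of that vertex. So two good points suffice. The probability that some such sequence has at most one good point is at most $CK^2(CK_1^2)^j\,j\,p^{j-1}$. Choose $K_1$, and then $q_0$ and $\ell_0$, so that $CK_1^2p\le1/4$. $\square$

## A.4 Section 5.3

*Proof of Lemma 9.* An order-$(r+j)$ seed contains at least $2^j$ order-$r$ seeds, and seeds of equal order are disjoint. This gives the first bound.

For a finite set $A$, let $b(A)$ be the length of the longest edge of its MST, and let $A^+$ be its closed $b(A)$-neighborhood. We claim that among any 128 disjoint islands, two have disjoint neighborhoods.

Points $a\in A$ and $a'\in A'$ of disjoint islands satisfy $|aa'|>\max(b(A),b(A'))$. If $z$ is within $b(A)$ of $a$ and within $b(A')$ of $a'$, the angle $aza'$ therefore exceeds $60^\circ$. So no point lies in more than five of the neighborhoods.

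Suppose that all pairs of neighborhoods intersect, and choose $z_{AB}\in A^+\cap B^+$. As in [6], sample five of the islands at random. The expected number of times that $z_{AB}$, for a sampled pair, lies in the neighborhood of a third sampled island is at most $10\cdot3\cdot3/126<1$. Fix five islands for which this never happens.

Put $f_A(z)=\operatorname{dist}(z,A)-b(A)$. If $z$ lies on an edge of the tree of $A$, with nearer endpoint $a$, then
$$f_A(z)\le-|za|<f_B(z)\qquad\text{for }B\ne A.$$
At $z_{AB}$, the functions $f_A,f_B$ are nonpositive and the other three are positive. Along the segment from $z_{AB}$ to its nearest point in $A$, the function $f_A$ decreases at unit rate, so it stays below those three. The same holds for $B$.

Choose a root in each island. The two trees and the two segments give a curve between the roots of $A$ and $B$ on which $\min(f_A,f_B)$ is strictly below the other three functions. Curves for disjoint pairs cannot meet. We have drawn the complete graph on five vertices with no crossing between independent edges. This contradicts the Hanani–Tutte theorem [25] and proves the claim.

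A set $A\subseteq P$ is an island exactly when $A^+$ contains no other point. Whether it is then an order-$r$ seed depends on $A$ alone. By the Mecke formula, the intensity $\lambda=a_r(s,t)/s^2$ is an integral of $e^{-\operatorname{area}(A^+)}$ over admissible sets $A$. For pairs with disjoint neighborhoods, the integrand factorizes. So such pairs with leftmost points within distance $s$ have intensity at most $\pi s^2\lambda^2$. Every seed counted by $a_{r+7}(s,t)$ contains its own such pair. $\square$

*Proof of Lemma 10.* Put $\ell=Ks$ and $\ell'=\ell/K'$. We choose absolute constants $K',m,M$ in this order, and then $K$.

*Reduction to finitely many times.* Each of the following three events can be given probability at least $1-q_0/4$.

1. Every scale-$\ell$ seed meeting $\Lambda_\ell$ contains two scale-$\ell'$ seeds at least $10\ell'$ apart. This is Lemma 8 for the trivial property.

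2. Every scale-$\ell'$ seed in $\Lambda_{3\ell}$ has diameter at least $\ell'/2$ and is born in $(t_0,t_1]$, where $t_1=t^+(\ell'/m)$. The diameter bound follows from the short-edge events. Birth after $t_0$ then follows from (P2). By Lemma 6(a,b), the seed meets the island of a net at time $t_1$. That island is $\ell'$-large, so it contains the seed by minimality.

3. Divide $(t_0,t_1]$ into $M$ intervals with equal intensity of births of scale-$\ell'$ seeds. This is possible because positive birth times have no atoms. The event is that no two such seeds in $\Lambda_{3\ell}$, at least $10\ell'$ apart, are born in the same interval. By locality and Lemma 6(c), it fails with probability at most $M(CK'^2/M)^2$.

On these events, every scale-$\ell$ seed meeting $\Lambda_\ell$ is born after $t_0$. For some division point $t$, it also contains a component of $G_t$ that lies in $\Lambda_{3\ell}$ and has diameter at least $\ell'/2$. It suffices to show, uniformly over fixed $t\in[t_0,t_1]$, that all such components contain a marked point with probability tending to one as $K\to\infty$.

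*Exploration.* Such a component crosses one of $CK'$ rectangles of width $w=\ell'/8$. The two orientations are treated alike, so let the rectangle be $H=[x_0,x_0+w]\times[-5\ell,5\ell]$. The component touches neither the top nor the bottom of $H$.

List the vacant components of $H$ that join its vertical sides as $V_1,V_2,\dots$, from bottom to top. Their expected number is at most $C$ by (P3). Suppose that $V_j$ exists and misses the top. Let $U$ be the closure of $V_j$ together with everything in $H$ that it separates from the top. The upper boundary $\Gamma_j$ of $U$ is a connected occupied crossing. Every occupied crossing component that misses the top and bottom contains some $\Gamma_j$. For all other $j$, set $U=H$.

Let $Z$ be the closed $t/2$-neighborhood of $U$. Changing the points outside $Z$ does not change $U$, so $Z$ is a stopping set. By the Markov property of stopping sets [17, Appendix A], given $Z$ and $P\cap Z$, the remaining points form a Poisson process outside $Z$. We condition on this information, assuming that $\Gamma_j$ is defined. Let $\mathcal B\subseteq P\cap Z$ be the set of centers of the discs touching $\Gamma_j$.

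*Independent attempts.* Take $cw/u$ columns of width $10u$, at distance $100u$ from each other and from the sides of $H$. In one column, let $v$ be a highest point of $U$. Let $z$ be the point of the center line that is $10u$ higher than $v$. Then $\Lambda_{3u}(z)$ is at distance at least $2u$ from $U$.

Consider paths of $G_t$ that start at a marked point of $\Lambda_u(z)$ and use only points of $\Lambda_{40u}(z)\setminus Z$. Let $E$ be the event that such a path comes within $3t/2$ of $U$. Let $F$ be the event that such a path reaches a neighbor of $\mathcal B$.

To bound $\Pr(E)$, fill $Z$ with independent Poisson points. This yields a full Poisson process with the same marks in $\Lambda_u(z)$. Condition on its points in $\Lambda_{3u}(z)$, and apply the hypothesis, Harris and (P1). With probability at least $cc_1$, a marked point is joined, within $\Lambda_{32u}(z)$, to an occupied circuit in $\Lambda_{15u}(z)\setminus\Lambda_{12u}(z)$. This circuit surrounds $v$, so it meets $U$. Stopping the resulting path just before its first point in $Z$ shows that $\Pr(E)\ge cc_1$, with a path inside $\Lambda_{32u}(z)$. We include this restriction in the definition of $E$.

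Suppose that $E\setminus F$ occurs. Let $x$ be the end of the path, let $v'$ be its nearest point in $U$, and let $e$ be the unit vector from $v'$ toward $x$. The path stays above $U$, so $v'\in\Gamma_j$. The segment from $v'$ toward $x$ begins inside a disc whose boundary passes through $v'$. Its center $b\in\mathcal B$ satisfies $(b-v')\cdot e\ge0$, and hence
$$|v'+he-b|^2\le h^2+t^2/4\qquad(h\ge0).$$
Since $x$ is not adjacent to $b$, we have $0.85t\le|xv'|\le1.5t$. Every $y$ within $t/8$ of $v'+0.7te$ then lies outside $Z$ and is adjacent to both $x$ and $b$. Adding $y$ produces $F$ and changes no mark in $\Lambda_u(z)$.

In any configuration, at most one neighbor of $\mathcal B$ is pivotal for $F$, because a path can be stopped at the first such neighbor. The Mecke formula gives $\Pr(F)\ge\pi(t/8)^2\Pr(E\setminus F)$. Thus $\Pr(F)\ge cc_1$.

The attempts in different columns are conditionally independent. Summing over $j$, the probability that some $\Gamma_j$ is joined to no marked point is at most $C(1-cc_1)^{cw/u}$. This tends to zero, since $w/u\ge K/(8K')$. $\square$

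The proof of Lemma 11 needs an estimate on arms in a half-plane.

**Lemma 13.** *There is a bounded function $\varphi$, with $\varphi(x)\to0$ as $x\to0$, such that the following holds. For $s_0\le a\le b$ and $t\in W(b)$, the probability $p$ of three arms of alternating colors from $\Lambda_a$ to $\partial\Lambda_b$ in the upper half-plane is at most $(a/b)\varphi(a/b)$.*

*Proof.* Assume that $b\ge100a$. Relax the event by requiring the middle arm only outside $\Lambda_{4a}$, still ending between the other two. Given the points outside $\Lambda_{3.5a}$, the relaxed event is monotone. By Harris, at a constant cost we may add a circuit of the outer arms' color in $\Lambda_{3a}\setminus\Lambda_{2a}$. The component of the middle arm in $\Lambda_b$ then has no point below height $-3a$.

Translate this event to each $z=(z_1,z_2)\in a\mathbb Z^2\cap\Lambda_{b/4}$. When it occurs, some monochromatic component of $\Lambda_{b/2}$ joins $\Lambda_{4a}(z)$ to $\partial\Lambda_{b/2}$ and has its lowest point at a height in $[z_2-3a,z_2+4a]$. One component can serve at most eight rows of points $z$.

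Let $M$ count the monochromatic components of $\Lambda_{b/2}$ that join $\Lambda_{b/3}$ to its boundary. Vacant and occupied crossing components of an annulus alternate, so $\mathbb EM^2\le C$ by (P3). Let $Y$ be the largest number of points $z$ in one row that have an arm from $\Lambda_{4a}(z)$ to distance $b/6$. Then
$$(b/a)^2p\le C\,\mathbb E[MY].$$

For fixed $j$, arms to distance $ja$ have probability at most $Cj^{-c}$ and are $Cj$-dependent along a row. Apply Hoeffding's inequality [9] to residue classes, take a union bound over rows, and then let $j$ grow. This shows that the bounded variable $(a/b)Y$ tends to zero in probability as $b/a\to\infty$, uniformly in $a$ and $t$. Cauchy–Schwarz finishes the proof. $\square$

*Proof of Lemma 11.* Let $t\in W(\ell)$ and $D=\Lambda_\ell$. We show that a merge at scale $a$ can be placed in many positions where it decides the left–right crossing of $D$. At most one merge decides that crossing.

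*Two four-arm events.* For the *inner* event, add two points at distance $t$, with midpoint $z$ and a uniformly random direction. Their discs touch at $z$, where two occupied and two vacant sectors meet unless another disc covers $z$. Let $p(R)$ be the probability that all four sectors continue as arms to $\partial\Lambda_R(z)$. By the Mecke formula, the pairs of $P$ with this property and with distance in $dt$ have intensity $\pi t\,p(R)\,dt$. They include all merges of two islands of diameter at least $16R$.

Put $\rho=R/128$, and take such a pair with midpoint in $\Lambda_{\rho/2}$. The two vacant arms separate its points at all earlier times. So in the dendrogram of $P\cap\Lambda_{40\rho}$, the pair is a cut for the family of islands that meet $\Lambda_\rho$ and have diameter at least $\rho/2$. There are fewer cuts than seeds, so Lemma 6(c) gives
$$\int_{W(\ell)}t\,p(R)\,dt\le CR^{-2}.\tag{3}$$

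For the *outer* event, let $\beta(z,R)$ be the probability that $\Lambda_R(z)$ is joined within $D$ to the left and right sides by occupied arms, and to the top and bottom by vacant arms. No arm is required for a side that the box meets.

*Separating the arms.* Call $\Lambda_R(z)$ *$\eta$-clean* if there is no $w\in\partial\Lambda_R(z)$ with three alternating arms from $B(w,10\eta R)$ to distance $R/4$ that are all inside the box or all outside it. Assume that $\eta R\ge Cs_0$. By (P1), points $w$ within $\kappa R$ of a corner contribute probability at most $C\kappa^c$, for $\kappa\ge C\eta$. By Lemma 13 and a union bound, the other points contribute at most $C\kappa^{-1}\varphi(C\eta/\kappa)$. So the box fails to be clean with probability at most $\epsilon(\eta)$, where $\epsilon(\eta)\to0$ as $\eta\to0$.

Suppose that the box is clean and that one of the four-arm events holds. In the outer case, assume also that $\Lambda_{8R}(z)\subseteq D$. Between consecutive arms runs an interface of the two colors, which we stop at its first visit to $\partial\Lambda_R(z)$. In the inner case it starts at $z$. In the outer case it starts at a corner of $D$, where each side of $D$ is given the color of its arm.

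Choose the $j$th arm to run alongside the $j$th interface. No interface comes within $10\eta R$ of the endpoint of another, since two disjoint interfaces carry three alternating arms. Hence the arms *land* at cyclically ordered points $w_1,\dots,w_4$ from a fixed set of $C/\eta$ boundary points. By this we mean that arm $j$ stays on its side of $\partial\Lambda_R(z)$, meets $B(w_j,\eta R)$, and avoids $B(w_i,8\eta R)$ for $i\ne j$.

Let $p^*(R)$ and $\beta^*(z,R)$ be the probabilities that the arms land at the midpoints of the four sides, in the order left, bottom, right, top, with $\eta=1/100$.

*Extending the arms.* For given landing points, let $T_j$ consist of $B(w_j,3\eta R)$ and a tube on the other side of $\partial\Lambda_R(z)$. The tube leads to the $j$th midpoint of $\partial\Lambda_{2R}(z)$ in the inner case, and of $\partial\Lambda_{R/2}(z)$ in the outer case. Choose the tubes so that $T_j$ is at distance $c\eta R$ from the other $T_i$ and from the regions allowed to the other arms.

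Condition on the points farther than $t/2$ from all the $T_j$. The four arm events become independent, and each is monotone in the points near its own $T_j$. By Harris and (P1), at a cost depending only on $\eta$ we may add, in the color of arm $j$, a circuit around $B(w_j,2\eta R)$ and a crossing of the tube joined to it. This extends all four arms.

Cleanness is independent of the inner event at radius $R/2$ and of the outer event at radius $2R$. Summing over landing points, we obtain
$$p(R)\le C_\eta\,p^*(2R)+\epsilon(\eta)\,p(R/2),\tag{4}$$
$$\beta(z,R)\le C_\eta\,\beta^*(z,R/2)+\epsilon(\eta)\,\beta(z,2R).\tag{5}$$
With straight tubes, the same construction gives $\beta^*(z,R)\le C_0\beta^*(z,R/2)$ for an absolute $C_0$. It also joins inner arms landing at radius $2R$ to independent outer arms landing at radius $4R$, at an absolute cost.

After this joining, $t$ is the first time at which $D$ has an occupied left–right crossing. At most one pair of $P$ has that distance. So the Mecke formula gives
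$$\int_{W(\ell)}t\,p^*(2R)\int_{D'}\beta^*(z,4R)\,dz\,dt\le C,\tag{6}$$
where $D'=\{z:\Lambda_{64R}(z)\subseteq D\}$.

*Counting positions.* We use the OSSS inequality [23], in its form for general product spaces [8]. If a randomized algorithm computes a Boolean function $f$ of independent variables and reads variable $i$ with probability $\delta_i$, then
$$\operatorname{Var}f\le\sum_i\delta_i\Pr(\text{resampling variable }i\text{ changes }f).$$
Let $f$ indicate the crossing of $D$, and let the variables be the restrictions of $P$ to grid squares of side $R$. Explore the occupied components of $D$ that meet a uniformly random vertical line. By (P1), $\delta_i\le C(R/\ell)^c$ and $\operatorname{Var}f\ge c$. If resampling a square changes $f$, then the outer event at radius $8R$ holds for every $z\in D$ within $2R$ of that square. Hence
$$\int_D\beta(z,8R)\,dz\ge cR^2(\ell/R)^c.\tag{7}$$

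If $z$ is within $8\rho$ of a side and at distance $y$ from the corners, the arms to the other three sides give $\beta(z,\rho)\le C\rho/y$ by Lemma 13. So the integral of $\beta(z,\rho)$ over the points within $8\rho$ of $\partial D$ is at most $C\rho^2\log(2+\ell/\rho)$.

Choose an absolute $\eta_0$ such that $\epsilon_0=\epsilon(\eta_0)\le\min(1/8,1/(2C_0))$. Iterate (5) with $\eta_0$, starting at radius $8R$. Stop at the first radius $\rho=2^J\cdot8R$ with $\Lambda_{8\rho}(z)\not\subseteq D$. This gives
$$\beta(z,8R)\le C\beta^*(z,4R)\mathbf 1_{z\in D'}+\epsilon_0^J\beta(z,2^J\cdot8R).$$
The last term integrates to at most $CR^2\log(\ell/R)\sum_J(4\epsilon_0)^J$. For large $\ell/R$, (7) therefore yields $\int_{D'}\beta^*(z,4R)\,dz\ge cR^2(\ell/R)^c$. Combining this with (3), (4) and (6), we get
$$R^2\int_{W(\ell)}t\,p(R)\,dt\le C_\eta(R/\ell)^c+C\epsilon(\eta).$$
Take $R=a/16$, choose $\eta$ small, and then choose $K$ large. $\square$

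*Proof of Lemma 12.* The quantities in the statement are local, so we may take the torus as large as needed. For $s\ge\ell_0$, put
$$g(s)=\sup\{r:\ell_r\le s\},\qquad h_t(s)=\max\{r:a_r(s,t)>1/10\}.$$
With $\theta=1/\log K_0$, inequality (1) gives
$$g(\ell)\ge g(s)+\theta\log(\ell/s)-1\qquad(\ell\ge s).\tag{8}$$
Since $a_0(s,t)=s^2$, Lemma 9 gives $0\le h_t(s)\le\log_2(10s^2)$. It also gives
$$a_r(s,t)\le\exp(-2^j)\qquad\text{for }r\ge h_t(s)+1+7j.\tag{9}$$
We will prove that
$$h_\infty(\ell)\le g(\ell)+C\qquad\text{for all }\ell\ge\ell_0.\tag{10}$$
This suffices. Indeed, (8) and (10) give $r>g(\ell_r/2)\ge h_\infty(\ell_r/K)+\theta\log K-C$, and (9) then gives the lemma.

*Choosing a scale.* Given $t$ and an upper limit on the scale, let $s$ maximize $h_t(s)-\theta\log s$ between $\ell_0$ and that limit. Put $r=h_t(s)$. Let $A$ be a large constant, and suppose that $s/A\ge\ell_0$.

Then $h_t(s/A)\le r-\theta\log A$. By (9), $a_{r-1}(s/A,t)\le\exp(-cA^c)\le1/(20A^2)$. Each child of an order-$r$ seed contains an order-$(r-1)$ seed. Consequently:

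> $(*)$ The order-$r$ seeds that are born by time $t$, and whose children both have diameter at least $s/A$, have intensity at least $1/(20s^2)$.

We use this choice twice. Both times, the resulting pair satisfies
$$r-\theta\log s\ge h_\infty(\ell)-\theta\log\ell-C.\tag{11}$$
If $s$ is bounded by a constant, then so is $r$, and (10) follows from (8) and (11). We may therefore assume both times that $s$ exceeds any constant we need.

*First choice.* Take $t=\infty$ and the limit $\ell$, and call the result $(s_1,r_1)$. Put $t_1=t^+(s_1/m)$ for a large constant $m$.

Consider a seed in $(*)$ whose merging edge has an endpoint in $\Lambda_{s_1/A}$. If there is a net of scale $s_1/A$ at time $t_1$, then both children meet its island, by Lemma 6(a). The seed is then born by $t_1$. By Lemma 6(b,c) and Cauchy–Schwarz, we can choose $m$ so that the seeds in $(*)$ born by $t_1$ have intensity at least $1/(40s_1^2)$.

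Let $K_2$ be a constant, fixed below. For $i\le r_1$, these seeds contain order-$(r_1-i)$ seeds with total intensity at least $2^i/(40s_1^2)$. By Lemma 6(c), those of diameter at least $s_1/K_2$ have intensity at most $CK_2^2/s_1^2$. So for a constant $i=i(K_2)$,
$$h_{t_1}(s_1/K_2)\ge r_1-i.$$
This inequality is trivial if $i>r_1$.

*Second choice.* Take $t=t_1$ and the limit $s_1/K_2$, and call the result $(s_2,r_2)$. By the last inequality it satisfies (11).

Let $K_3$ be the constant of Lemma 11 for $\epsilon=1/(40A^2)$. Put $s=K_3s_2$ and $t_0=t^-(s)$. If $K_2\ge mK_3$, then $t_1\le t^+(s)$. So the seeds in $(*)$ that are born after $t_0$ are born during $W(s)$. By Lemma 11, those born by $t_0$ have intensity at least $1/(40s_2^2)$.

Put $u=s_2/(64A)$. Mark a point if it lies in an island of diameter below $u$ and order at least $r_2-i'$. A seed with no marked point contains $2^{i'}$ disjoint $u$-large islands. By Lemma 6(c), such seeds have intensity at most $C2^{-i'}u^{-2}$. For a suitable constant $i'$, this is at most $1/(80s_2^2)$.

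Each remaining seed is connected in $G_{t_0}$, has diameter at least $64u$, and contains a marked point. Choose its leftmost marked point. The number of chosen points in $\Lambda_u$ has mean at least $c$, and it has second moment at most $C$ by Lemma 6(c). So the hypothesis of Lemma 10 holds with a constant $c_1$ that depends only on $A$.

Let $K_4$ be the resulting constant, and now fix $K_2=K_3\max(m,K_4)$. A scale-$K_4s$ seed cannot lie strictly inside an island of diameter below $u$. So if it contains a marked point, its order is at least $r_2-i'$. Lemma 10 thus gives $g(K_4s)\ge r_2-i'$. Since $K_4s\le s_1\le\ell$, inequalities (8) and (11) yield
$$g(\ell)\ge r_2+\theta\log(\ell/s_2)-C\ge h_\infty(\ell)-C.\qquad\square$$

## A.5 Section 4

*Proof of Theorem 3.* We may assume that $K$ is a large power of $2^8$. It is enough to prove the bounds with $CK^2$ in place of $K$. Let $Q=\Lambda_{10K\ell_r}$, or the whole torus if this box does not fit. Each union bound below has at most $K^C$ terms.

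*Upper bounds.* If $K\ell_r>L/C$, every diameter is at most $CK\ell_r$. Otherwise put $\ell=\sqrt K\,\ell_r$. By Lemmas 7 and 8 and the short-edge events, the following hold except with probability $C\exp(-K^c)$:

- every $\ell$-large island meeting $Q$ has order at least $r$;
- every scale-$\ell$ flow line starting in $Q$ stays within $K\ell_r$ of its start;
- every MST edge meeting $Q$ is shorter than $\ell$.

The scale-$\ell$ basin of a point $x\in\Lambda_{\ell_r}$ then lies within $3K\ell_r$ of $x$. Every MST edge leaving this basin merges two $\ell$-large islands that meet $Q$, so it is an order-$r$ cut. By Theorem 1, the cluster of $x$ lies inside the basin. In both cases, the Poisson tail bounds its size by $CK^2\ell_r^2$.

*Lower bound.* If $\ell_r^2\le K$, there is nothing to prove. Otherwise put $s=\ell_r/K^{1/8}$, $u=\ell_r/K^{1/4}\ge K^{1/4}$ and $t_0=t^-(u)$. Mark $x$ if it belongs to a connected subgraph of $G_{t_0}$ inside $B(x,2u)$ whose discs contain a circuit around some disc of radius $u/10$. By (P1) and Harris, these marks satisfy the hypothesis of Lemma 10, with both of its scales equal to $u$.

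Except with probability $C\exp(-K^c)$, the following hold:

- every order-$r$ seed meeting $Q$ has diameter at least $s$, by Lemma 12;
- every $s$-large island meeting $Q$ is born after $t_0$ and contains a marked point, by Lemmas 10 and 8;
- every disc of radius $u/10$ in $Q$ contains at least $cu^2$ points.

Let $S$ be the seed of a cluster meeting $\Lambda_{\ell_r}$. It contains the whole $G_{t_0}$-component of a marked point, and hence the centers of the discs that form the associated circuit.

Suppose that another cluster had a point inside this circuit. It cannot lie entirely inside, since its seed would have diameter at most $5u<s$. So one of its MST edges meets the circuit. By Lemma 6(a), that edge has an endpoint in $S$, which is a contradiction. The cluster of $S$ therefore contains at least $cu^2\ge\ell_r^2/K$ points.

The bounds on $\ell_{r+1}/\ell_r$ are (1). Every cluster has at least $2^r$ points, so the upper bound on a large torus, with constant $K$, gives $\ell_r\ge c2^{r/2}$. $\square$

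*Proof of Theorem 2.* If $n\le C\log(1/\delta)$, then $|P|\le C\log(1/\delta)$ with probability at least $1-\delta$, and both bounds are trivial. Otherwise $n/2\le|P|\le2n$ with probability at least $1-\delta/2$.

For each distinct value $\ell=\ell_r\le L/C$, choose one such round $r$. Apply Theorem 3 to $Cn/\ell^2$ boxes covering the torus, with
$$K(\ell)=\Big(C\log\frac{n}{\delta\ell^2}\Big)^{1/c}.$$
Except with probability $\delta\ell^2/(4n)$, all clusters of that round have sizes in $[\ell^2/K(\ell),\,\ell^2K(\ell)]$. The values $\ell$ are powers of two, so these probabilities sum to at most $\delta/2$.

Now fix $k\le|P|$, and put $\mu=\log^{C_1}(2k/\delta)$. For a large constant $C_1$, we have $K(\ell)\le\mu/2$ whenever $\ell^2\ge n/(K_0^2k\mu)$.

Take the largest value $\ell$ with $\ell^2\le n/(k\mu)$. If there is none, then $n/k\le C\mu$ and the lower bound is trivial. Otherwise $\ell^2\ge n/(K_0^2k\mu)$ by (1). The clusters of the chosen round have at most $n/(2k)$ points, so there are at least $k$ of them. Every cluster of the $k$-clustering contains one of them, and hence has at least $n/(K_0^2k\mu^2)$ points.

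Next take the smallest value $\ell=\ell_r$ with $\ell^2\ge n\mu/k$. It satisfies $\ell^2\le K_0^2n\mu/k$. If $\ell>L/C$, then $k\le C\mu$ and the upper bound follows from $|P|\le2n$. Otherwise the clusters of the chosen round have at least $2n/k$ points, so there are at most $k$ of them. Every cluster of the $k$-clustering lies in one of them, and hence has at most $K_0^2n\mu^2/k$ points. $\square$

*Proof of Corollary 4.* By Theorem 3 and the Poisson tail, at most $CK^3$ clusters meet $\Lambda_{\ell_r}$, except with probability $C\exp(-K^c)$. With probability at least $1/2$, some cluster lies inside $\Lambda_{C\ell_r}$. By stationarity, the expected number of clusters is $\Theta(n/\ell_r^2)$.

For $r=\lfloor c\log n\rfloor$ and large $n$, inequality (1) gives $\ell_r\le n^{1/4}$. With probability tending to one, some cluster after round $r$ then has at most $n^{3/4}$ points, so the algorithm has not finished. It always finishes within $\log_2|P|$ rounds. $\square$

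*Proof of Theorem 5.* In this proof, constants may depend on $d$. The proofs of Lemmas 7 and 8 use planarity only through the bound $\mathbb E|X(z)|\le C$. In dimension $d$, counting points gives $\mathbb E|X(z)|\le C\ell^d$. By (2), Lemma 7 remains true for $K\ge C\ell^d$.

The proof of Lemma 8 then works for large $\ell$, with $K_1=C\ell^d$ and with $\ell^{-C}$ in place of $q_0$. The constants in its conclusion now depend on $\ell$. That conclusion decays exponentially in the new scale, so it restores the polynomial hypothesis at all sufficiently large scales. By induction on $r$, an $\ell$-large island of order below $r$ meets $\Lambda_\ell$ with probability at most $C_re^{-c_r\ell}$.

After changing constants, we may assume that $K$ is large and at most $L/C$. Repeat the upper bound of Theorem 3 in $\Lambda_K$, with $\ell\asymp K^{1/(2d+2)}$ and with flow lines confined to distance $K/10$. Since $K/\ell\gg\ell^d$, each of the three required events fails with probability at most $C'\exp(-K^{c'})$. $\square$
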